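\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Well-posed spectral approximations for Neural Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spectral neural integral equation replaces the operator in an integral equation of the second kind by a neural network acting on Chebyshev coefficients. The known convergence theorem for this model requires a differentiable operator and a nondegenerate solution, and it assumes that the neural equation can be solved. We consider scalar Fredholm and Volterra equations whose kernel is only continuous. We determine when the operator can be approximated by networks whose equation has exactly one solution for every forcing term. Provided that some solution has nonzero index, this is possible if and only if the Leray--Schauder degree never changes sign. In particular, it is possible for every uniquely solvable equation, and the solutions then converge uniformly over compact sets of forcing terms. One hidden layer suffices. For Lipschitz kernels the size of the network is polynomial in the inverse of the operator error, however degenerate the equation is. We also give an iteration that solves the neural equation from any initial guess, without contractivity.
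\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Integral equations describe systems with memory or long range interactions. Neural integral equations \cite{NIE} model such systems from data: a network plays the role of the integral operator, and the prediction is the solution of the resulting equation. The forcing term is the input of the model. For the model to define a map from inputs to predictions, its equation must therefore have exactly one solution for each forcing term.

Zappala \cite{Zap} introduced a spectral version of these models, in which the network acts on Chebyshev coefficients. His theory concerns an equation $y=T(y)+f$ with a unique solution $u$ of nonzero index. It requires that $T$ be Fr\'echet differentiable and gain H\"older regularity, that $1$ not be an eigenvalue of $T'(u)$, and that the Chebyshev projections be uniformly bounded on a subspace containing the range of $T$. Building on \cite{Kra,AP}, he shows that solutions of the projected equations converge to $u$ \cite[Theorem 3.5]{Zap}. He deduces that $u$ is approximated by the solution of a spectral neural equation with an additional correcting network \cite[Theorem 3.10]{Zap}. The solvability of this neural equation is a hypothesis of the theorem, and uniqueness is not addressed.

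The convergence of projected solutions was extended to $L^p$ spaces in \cite{Zap2}, and parameter bounds for approximating some nonlinear integral operators appear in \cite{LS}. The results closest to ours are those that preserve invertibility. Georgiou, Siettos and Yannacopoulos \cite{GSY} approximate contractive integral operators by contractive neural ones. Furuya, Puthawala, de Hoop and Lassas \cite{FPHL} obtain invertible finite rank approximations of $C^1$ layers that are strongly monotone or bi-Lipschitz. They also show that orientation obstructs a continuous discretization of all diffeomorphisms. The injective finite rank approximations of \cite{FPLH} apply to general continuous operators, but they map into a space of larger dimension, so they do not give solvable equations. To our knowledge, the available constructions of uniquely solvable neural approximations of Fredholm equations all start from contractivity, monotonicity or a Lipschitz inverse.

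The purpose of this article is to replace such assumptions by a necessary and sufficient condition, for the scalar equations treated in \cite{Zap}. We improve \cite[Theorem 3.10]{Zap} in the following ways.
\begin{itemize}
\item The kernel is only continuous, no correcting network is used, and the neural equation is proved to have a solution. One network serves a whole compact set of forcing terms (Theorem~\ref{thm:solutions}).
\item The approximating equations can be made uniquely solvable for \emph{every} forcing term exactly when the Leray--Schauder degree of the original equation does not change sign (Theorem~\ref{thm:main}). This is the main result. It covers all Volterra equations and all uniquely solvable Fredholm equations.
\item For Lipschitz kernels, the number of modes, the width of the network and the Lipschitz constant of its solution map are polynomial in the inverse of the operator error. No stability estimate for the original equation is assumed.
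\item The resulting equation is solved by an explicit iteration that converges geometrically from any starting point (Theorem~\ref{thm:solver}).
\end{itemize}
The first item is an application of classical degree theory. The others need a different construction from that of \cite{Zap}, where the network approximates the projected operator. Indeed, Section~\ref{sec:examples} gives a uniquely solvable equation with analytic kernel all of whose Chebyshev projections have at least three solutions. Our main tool is a lower bound for Fredholm determinants (Lemma~\ref{lem:positive}), which shows that a small change of the kernel removes every degeneracy at once.

\section{Methods}\label{sec:methods}

We first describe the model and the classical results that we use. Let $J=[-1,1]$, and let $X=C(J)$ carry the uniform norm $\|\cdot\|$. We fix an arbitrary $R>0$ and write $B$ for the open ball of radius $R$ about zero in $X$. Given a continuous kernel $G:\mathbb R\times J^2\to\mathbb R$, we consider
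\begin{equation}\label{eq:IE}
y=T(y)+f,\qquad T(y)(t)=\int_{-1}^{\alpha(t)}G(y(s),t,s)\,ds .
\end{equation}
Here $\alpha(t)=1$ in the Fredholm case and $\alpha(t)=t$ in the Volterra case. We put $F=I-T$, and denote by $\|G\|$ the maximum of $|G|$ on $[-R,R]\times J^2$. The operator $T$ is continuous, and $T(\bar B)$ is relatively compact by the Arzel\`a--Ascoli theorem. Hence $F$ maps closed subsets of $\bar B$ to closed sets.

Let $X_N$ be the span of the Chebyshev polynomials $C_0,\dots,C_N$, and let $P_N$ be the truncation of the Chebyshev series. In the model of \cite{Zap}, a network $G_\theta$ receives the coefficients of $y\in X_N$. For each node $t_i=\cos(i\pi/N)$ it returns the coefficients of an integrand $\hat G^i\in X_N$. Spectral integration then produces the polynomial $\mathfrak IG_\theta(y)\in X_N$ whose value at $t_i$ is $\int_{-1}^{\alpha(t_i)}\hat G^i(s)\,ds$. The neural equation is
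\begin{equation}\label{eq:NIE}
y=T_\theta(y)+\tilde f,\qquad T_\theta=\mathfrak IG_\theta,\qquad y,\tilde f\in X_N .
\end{equation}
The map $\mathfrak I$ is linear. Taking constant integrands shows that its range $Y_N$ is $X_N$ in the Fredholm case, and $\{v\in X_N:v(-1)=0\}$ in the Volterra case. Composing with a linear right inverse of $\mathfrak I$, we see that every network $X_N\to Y_N$ is of the form $T_\theta$, with the same hidden layers. We therefore construct $T_\theta$ directly. All networks have the ReLU activation $x_+=\max(x,0)$.

We write $\omega_v$ for the modulus of continuity of a function $v$, using the maximum norm when there are several variables. Jackson's theorem \cite{DL} provides linear operators $\Pi_N:X\to X_N$ and an absolute constant $C$ such that
\begin{equation}\label{eq:jackson}
\|\Pi_Nv-v\|\le C\omega_v(1/N).
\end{equation}
Adding the constant $(v-\Pi_Nv)(-1)$, we may assume that $\Pi_Nv(-1)=v(-1)$. We also use Markov's inequality $\|y'\|\le N^2\|y\|$ on $X_N$.

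For the Brouwer and Leray--Schauder degrees we refer to \cite{Dei,Llo}. The index of an isolated solution is the degree on a small ball around it. Besides homotopy invariance, excision and invariance of domain, we need two facts.
\begin{itemize}
\item[(D1)] If a completely continuous perturbation of the identity is injective on an open ball of $X$ or $X_N$, then all points of the ball have the same index, which is $1$ or $-1$.
\item[(D2)] If such a map is of class $C^1$, then its regular values are dense \cite{Sma}.
\end{itemize}

Finally, we identify a bounded Borel kernel $K$ on $J^2$ with the operator $v\mapsto\int_JK(\cdot,s)v(s)\,ds$. Its Fredholm determinant is
\[
D(K)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{J^n}\det[K(s_i,s_k)]_{i,k=1}^n\,ds_1\cdots ds_n .
\]
By Hadamard's inequality, an $n\times n$ determinant whose $i$th row has entries bounded by $L_i$ has modulus at most $n^{n/2}L_1\cdots L_n$. For kernels bounded by $L$, this inequality and Fredholm's theory \cite{GGK} give the following.
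\begin{itemize}
\item[(F1)] $|D(K)-D(K')|\le C(L)\sup|K-K'|$.
\item[(F2)] If $D(K)\ne0$, then $I-K$ is invertible on the bounded Borel functions, and its inverse has norm at most $1+C(L)/|D(K)|$.
\item[(F3)] If $K(t,s)$ is continuous in $t$, uniformly in $s$, then $I-K$ is invertible on $X$ exactly when $D(K)\neq0$. In that case, a solution at which a completely continuous operator has Fr\'echet derivative $K$ is isolated and has index $\operatorname{sign}D(K)$.
\end{itemize}
For the last assertion, recall that the index is $(-1)^m$, where $m$ counts the real eigenvalues of $K$ larger than $1$ with algebraic multiplicity. This is also the number of zeros of $z\mapsto D(zK)$ in $(0,1)$, and $D(0)=1$.

\section{Theoretical framework and approximation capabilities}\label{sec:theory}

We ask the network to approximate $T$ on the whole ball of the space $X_N$ in which the equation is solved. Some restriction to bounded sets is unavoidable, since a ReLU network grows at most linearly.

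\begin{definition}
A continuous map $S:X_N\to X_N$ is a \emph{$\delta$-approximation} of $T$ if $\|S(y)-T(y)\|\le\delta$ for all $y\in X_N\cap\bar B$. It is \emph{well posed with constant $\kappa$} if $I-S$ is a bijection of $X_N$ with a $\kappa$-Lipschitz inverse.

The \emph{degrees} of $T$ are the integers $\deg(F,\Omega,f)$, where $\Omega\subset B$ is open and $f\in X\setminus F(\partial\Omega)$. We call $T$ \emph{coherent} if no two of its degrees have opposite signs.
\end{definition}

If Equation~\eqref{eq:IE} has at most one solution in $B$ for each $f$, then $T$ is coherent and has a nonzero degree, by (D1). For a Fredholm operator with $\partial_\xi G$ continuous, where $\xi$ is the first variable, (D2) and (F3) show that coherence means that $D(T'(y))$ does not take both signs on $B$. This determinant is allowed to vanish.

We address three questions.

\begin{question}\label{q1}
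For which operators $T$ do well posed $\delta$-approximations exist for all $\delta>0$ and all large $N$?
\end{question}

\begin{question}\label{q2}
Does Equation~\eqref{eq:NIE} have solutions close to those of Equation~\eqref{eq:IE} when $T$ is not differentiable, or when its linearization is degenerate?
\end{question}

\begin{question}\label{q3}
What size of network suffices, and how can its equation be solved when the network is not a contraction?
\end{question}

We begin with Question~\ref{q1}. The first lemma is a form of the classical argument for projection methods \cite{Kra}.

\begin{lemma}\label{lem:transfer}
For each $\gamma>0$ there is $N_\gamma$ with the following property. Let $\Omega\subset B$ be open, and suppose that $\|F(y)-f\|\ge\gamma$ on $\partial\Omega$. If $N\ge N_\gamma$, $S$ is a $\gamma/4$-approximation on $X_N$, and $\tilde f\in X_N$ satisfies $\|\tilde f-f\|\le\gamma/4$, then
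\[
\deg(I-S,\Omega\cap X_N,\tilde f)=\deg(F,\Omega,f).
\]
\end{lemma}

\begin{proof}
The set $T(\bar B)$ is equicontinuous. By \eqref{eq:jackson}, we can choose $N_\gamma$ such that $\|\Pi_NT-T\|\le\gamma/4$ on $\bar B$ for $N\ge N_\gamma$. By the definition of the Leray--Schauder degree, the right-hand side equals $\deg(I-\Pi_NT,\Omega\cap X_N,\tilde f)$. Every convex combination $V$ of $S$ and $\Pi_NT$ satisfies $\|y-V(y)-\tilde f\|\ge\gamma/2$ on $\partial\Omega\cap X_N$. Homotopy invariance completes the proof.
\end{proof}

Since $G$ need not have a derivative, we work with difference quotients. The \emph{secant} of $G$ over an interval $[\xi,\xi']\subset[-R,R]$, with $\xi<\xi'$, is the kernel
\[
A(t,s)=\frac{G(\xi',t,s)-G(\xi,t,s)}{\xi'-\xi}.
\]
A system of \emph{weights} is a finite family of Borel functions $m_k:J\to[0,1]$ with sum $1$. A \emph{mixture} is a kernel $\sum_km_k(s)A_k(t,s)$, where the $m_k$ are weights and the $A_k$ are secants. A weighted combination of mixtures is again a mixture.

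The next lemma shows that the degree detects the determinants of all mixtures. Its proof uses rapidly oscillating functions, as in Young's theory of generalized curves \cite{You}.

\begin{lemma}\label{lem:mixture}
Let $T$ be of Fredholm type.
\begin{itemize}
\item[(a)] If $K$ is a mixture and $D(K)\ne0$, then $\operatorname{sign}D(K)$ is a degree of $T$.
\item[(b)] If $T$ has a nonzero degree, then $D(K_0)\neq0$ for some mixture $K_0$ with Lipschitz weights.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $K=\sum_km_kA_k$, with $A_k$ the secant over $[\xi_k,\xi_k']$. By (F1), shrinking these intervals slightly does not change the sign of $D(K)$. We may thus assume that they lie in $Z=[-R+2r,R-2r]$ for some $r>0$. For $\|v\|\le r$, define
\[
\bar T(v)(t)=\int_J\sum_k\frac{m_k(s)}{\xi_k'-\xi_k}\int_{\xi_k}^{\xi_k'}G(\xi+v(s),t,s)\,d\xi\,ds .
\]
The derivative of the inner integral with respect to $v(s)$ is
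\[
G(\xi_k'+v(s),t,s)-G(\xi_k+v(s),t,s).
\]
Since $G$ is uniformly continuous on $[-R,R]\times J^2$, the operator $\bar T$ is continuous and has Fr\'echet derivative $K$ at zero.

Divide $J$ into $n$ equal cells, and divide each cell $\Delta$ into intervals of lengths $\int_\Delta m_k$. On the $k$th interval, let $z_n$ run linearly from $\xi_k$ to $\xi_k'$. Then modify $z_n$ on a set of measure at most $1/n$ so that it becomes continuous, with values in $Z$. Put $T_n(v)=T(z_n+v)$.

We claim that $T_n\to\bar T$ uniformly on compact subsets of $\{\|v\|\le r\}$. In both integrals, replace $s$ by the midpoint of its cell in the expression $G(\,\cdot+v(s),t,s)$. The error tends to zero, uniformly in $t$ and over equicontinuous families of $v$. After this replacement the two integrals are equal for the unmodified $z_n$, and the modification contributes at most $2\|G\|/n$. This proves the claim. It also follows that $\bar T$ and all the $T_n$ take values in the compact closure of $T(\bar B)$.

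By (F3), after decreasing $r$, the only solution of $v=\bar T(v)-\bar T(0)$ with $\|v\|\le r$ is zero, and its index is $\operatorname{sign}D(K)$. For large $n$, none of the equations
\[
v=\tau T_n(v)+(1-\tau)\bar T(v)-\bar T(0),\qquad0\le\tau\le1,
\]
has a solution of norm $r$. Indeed, such solutions would lie in a fixed compact set, and a subsequence would converge to a solution of $v=\bar T(v)-\bar T(0)$ of norm $r$. Hence $I-T_n$ has degree $\operatorname{sign}D(K)$ at $-\bar T(0)$ on the ball of radius $r$. Now $v-T_n(v)=F(z_n+v)-z_n$, so this is the degree of $F$ at $z_n-\bar T(0)$ on the ball of radius $r$ about $z_n$. That ball is contained in $B$.

(b) Suppose that $\deg(F,\Omega,f)\ne0$. For $0<\eta<R$, put $\rho=1-\eta/R$, and let $T^\eta$ be the Fredholm operator with kernel
\[
G^\eta(\xi,t,s)=\frac1{2\eta\rho}\int_{-\eta}^\eta G(\rho\xi+\zeta,t,s)\,d\zeta .
\]
For $|\xi|\le R$, the derivative $\partial_\xi G^\eta(\xi,\cdot,\cdot)$ is the secant $A^\xi$ over $[\rho\xi-\eta,\rho\xi+\eta]$. Thus $T^\eta$ is of class $C^1$. Moreover, $T^\eta\to T$ uniformly on $\bar B$ as $\eta\to0$. For small $\eta$ we have $\deg(I-T^\eta,\Omega,f)\neq0$, so $(I-T^\eta)(\Omega)$ contains a neighborhood of $f$, and hence a regular value. By (F3), there is $y\in\Omega$ for which the kernel $A^{y(s)}(t,s)$ has nonzero determinant.

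Let $m_k$ be the hat functions of a grid $\{x_k\}$ in $J$. As the grid is refined, the mixtures $\sum_km_k(s)A^{y(x_k)}(t,s)$ converge uniformly to $A^{y(s)}(t,s)$. We conclude by (F1).
\end{proof}

For a coherent operator, the determinants of mixtures therefore have one sign, but they may vanish. A vanishing determinant can acquire the wrong sign under an arbitrarily small discretization error. We show that moving slightly towards $K_0$ bounds all the determinants away from zero.

For $n\times n$ matrices this is a familiar consequence of linearity in each column; compare the $W_0$ and $W$ properties in \cite{SG}. That argument gives a bound of order $\lambda^n$ for a step of length $\lambda$, which disappears as $n\to\infty$. We use instead the fact that the Taylor coefficients of $D$ are small near the diagonals.

\begin{lemma}\label{lem:positive}
Let $K_0,K_1$ be Borel kernels bounded by $L\ge1$, with
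\[
|K_i(t,s)-K_i(t',s)|\le\omega(|t-t'|),\qquad i=0,1,
\]
where $\omega$ is nondecreasing and $\omega(0+)=0$. Let $\sigma\in\{1,-1\}$. Suppose that $\sigma D(K_0)\ge d>0$, and that
\[
\sigma D\big((1-m(s))K_0+m(s)K_1\big)\ge0
\]
for every Borel function $m:J\to[0,1]$. Then, for $0<\lambda\le1/2$,
\[
\sigma D\big(\lambda K_0+(1-\lambda)K_1\big)\ge c,
\]
where $c\in(0,1]$ depends only on $L,d,\omega,\lambda$. If $\omega(r)=\Lambda r^\beta$ with $\Lambda\ge1$ and $0<\beta\le1$, one can take $c=c_0(\lambda/\Lambda)^{p_0}$, where $c_0,p_0>0$ depend only on $L,d,\beta$.
\end{lemma}

\begin{proof}
Put $K=\lambda K_0+(1-\lambda)K_1$ and $H=K_1-K_0$. For a bounded Borel function $\phi$, let $\Phi(\phi)=\sigma D(K+\phi(s)H)$. The hypothesis, with $m=1-\lambda+\phi$, gives $\Phi(\phi)\ge0$ whenever $|\phi|\le\lambda$.

Let $M_{n,j}$ be the $n\times n$ matrix with entries $H(s_i,s_k)$ in the columns $k\le j$, and $K(s_i,s_k)$ in the other columns. Expanding the determinants column by column and relabeling the variables, we obtain $\Phi(\phi)=\sum_{j\ge0}Q_j(\phi,\dots,\phi)$, where
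\begin{align*}
Q_j(\phi_1,\dots,\phi_j)&=\int_{J^j}q_j(s_1,\dots,s_j)\,\phi_1(s_1)\cdots\phi_j(s_j)\,ds_1\cdots ds_j,\\
q_j(s_1,\dots,s_j)&=\sigma\sum_{n\ge j}\frac{(-1)^n}{j!\,(n-j)!}\int_{J^{n-j}}\det M_{n,j}\,ds_{j+1}\cdots ds_n .
\end{align*}
Each $q_j$ is symmetric, since permuting its variables permutes rows and columns in the same way. Hadamard's inequality gives
\[
|q_j|\le b_j:=\sum_{n\ge j}\frac{2^{n-j}(2L)^nn^{n/2}}{j!\,(n-j)!},\qquad
b:=\sum_{j\geq0}2^jb_j=\sum_{n\geq0}\frac{(8L)^nn^{n/2}}{n!}<\infty .
\]
This justifies the rearrangement. If two of $s_1,\dots,s_j$ are within distance $r$, the difference of the corresponding rows has entries bounded by $2\omega(r)$. Since $L\geq1$, it follows that
\begin{equation}\label{eq:diagonal}
|q_j(s_1,\dots,s_j)|\le b_j\,\omega(r)
\end{equation}
at such points.

Let $a_j\le2^jb_j$ be the supremum of $|Q_j(\phi_1,\dots,\phi_j)|$ over all $\phi_i$ with $|\phi_i|\le1$. We must bound $a_0=\sigma D(K)$ from below. The constant function $\phi=\lambda-1$ gives $d\le\sum_ja_j$. Choose $p\ge1$, depending only on $L$ and $d$, such that $\sum_{j>p}2^jb_j\le d/2$. Then
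\begin{equation}\label{eq:start}
a_j\ge\min\{1,d/(2p+2)\}\quad\text{for some }j\le p .
\end{equation}

We now pass from a lower bound for one $a_j$ to a lower bound at a smaller index. Suppose that $1\le j\le p$ and $a_j\ge a$, where $0<a\le1$. Let $r=2/\nu$, where $\nu\ge2$ is the least integer for which
\begin{equation}\label{eq:scale}
b\,(\omega(r)+r)\le\frac a{4(2p)^p}.
\end{equation}
Choose $\phi_1,\dots,\phi_j$ bounded by $1$ with $|Q_j(\phi_1,\dots,\phi_j)|\ge a/2$. Split each $\phi_i$ along the partition of $J$ into $\nu$ intervals of length $r$, and select the largest in modulus of the resulting $\nu^j$ terms. After changing one sign if necessary, we obtain functions $\psi_1,\dots,\psi_j$, each bounded by $1$ and supported in an interval of length $r$, such that
\[
Q_j(\psi_1,\dots,\psi_j)\le-\frac a2\Big(\frac r2\Big)^j .
\]
Set $\phi=(\lambda/j)(\psi_1+\dots+\psi_j)$. Then $|\phi|\le\lambda$ and $\int_J|\phi|\le\lambda r\le1$.

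Expand $Q_j(\phi,\dots,\phi)$ into $j^j$ terms. By symmetry, those with no repeated $\psi_i$ satisfy the preceding bound. In each of the others, two variables range over the same interval, so its modulus is at most $b\,\omega(r)r^j$ by \eqref{eq:diagonal}. Including the factor $(\lambda/j)^j$, we get
\[
Q_j(\phi,\dots,\phi)\le(\lambda r)^j\Big(-\frac a{2(2j)^j}+b\,\omega(r)\Big).
\]
The terms of $\Phi(\phi)$ of order greater than $j$ contribute at most $\sum_{i>j}b_i(\lambda r)^i\le(\lambda r)^jbr$. Those of order less than $j$ contribute at most $p\max_{i<j}a_i$. By \eqref{eq:scale},
\[
0\le\Phi(\phi)\le p\max_{i<j}a_i-(\lambda r)^j\frac a{4(2p)^p}.
\]
Consequently
\[
\max_{i<j}a_i\ge a':=\frac{a(\lambda r)^p}{4p(2p)^p}.
\]

Starting from \eqref{eq:start}, we reach the index $0$ in at most $p$ such steps. Since $0<a'\le a$, we can take for $c$ the result of applying $a\mapsto a'$ exactly $p$ times to the bound in \eqref{eq:start}.

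If $\omega(r)=\Lambda r^\beta$, then \eqref{eq:scale} and the minimality of $\nu$ give $r\ge c_1(a/\Lambda)^{1/\beta}$. Thus $a'\ge c_2a^{1+p/\beta}(\lambda/\Lambda)^{p/\beta}$, where $c_1,c_2>0$ depend only on $L,d,\beta$. Iterating this inequality $p$ times proves the last assertion.
\end{proof}

We next describe the networks. For an integer $l\ge1$, put $\xi_k=-R+2Rk/l$ for $0\leq k\leq l$, and define
\begin{gather*}
\varphi_k(\xi)=(\xi-\xi_{k-1})_+-(\xi-\xi_k)_+\quad(1\le k\le l),\\
\varphi_0(\xi)=-(-R-\xi)_+,\qquad\varphi_{l+1}(\xi)=(\xi-R)_+ .
\end{gather*}
These functions are nondecreasing, and their sum is $\xi+R$. Given continuous functions $E,E_0,\dots,E_{l+1}$ on $J^2$, set
\[
\Gamma(\xi,t,s)=E(t,s)+\sum_{k=0}^{l+1}\varphi_k(\xi)E_k(t,s).
\]
Divide $J$ into $N^3$ cells $\Delta_j$ of length $h=2N^{-3}$, with midpoints $s_j$, and define
\begin{equation}\label{eq:network}
S_N(y)=h\sum_j\Pi_N\big[\Gamma(y(s_j),\cdot,s_j)\big],\qquad y\in X_N .
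\end{equation}
Each $y(s_j)$ is linear in the Chebyshev coefficients of $y$. Hence $S_N$ is a network with one hidden layer of width $(l+2)N^3$. Determinant conditions for the invertibility of piecewise linear maps go back to \cite{FK}. We need a version that is uniform in $N$.

\begin{lemma}\label{lem:network}
Let $\omega_\Gamma$ be the modulus of continuity of $\Gamma$ on $[-R,R]\times J^2$. Suppose that $|E_k|\le L$ and $\omega_{E_k}\le\omega$ for all $k$, where $L\ge1$ and $\omega$ is nondecreasing.
\begin{itemize}
\item[(a)] For $y\in X_N\cap\bar B$,
\[
\Big\|S_N(y)-\int_J\Gamma(y(s),\cdot,s)\,ds\Big\|\le C(R)\,\omega_\Gamma(1/N).
\]
\item[(b)] Suppose that $|D(\sum_km_k(s)E_k)|\ge c$ for all weights $m_k$, where $0<c\le1$. There is $C_*\ge1$, depending only on $L$, such that $S_N$ is well posed with constant $\kappa=C_*/c$ whenever $\omega(1/N)\le c/C_*$.
\end{itemize}
\end{lemma}

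\begin{proof}
(a) For $s\in\Delta_j$ we have $|s-s_j|\le N^{-3}$, and $|y(s)-y(s_j)|\le R/N$ by Markov's inequality. The quadrature error is therefore at most $2\omega_\Gamma((R+1)/N)\le2(R+2)\omega_\Gamma(1/N)$. The error due to $\Pi_N$ is bounded by \eqref{eq:jackson}.

(b) Let $\mathcal M$ be the set of linear operators on $X_N$ of the form
\[
Mv=h\sum_jv(s_j)w_j,\qquad w_j=\sum_km_{jk}\,\Pi_N[E_k(\cdot,s_j)],
\]
where $m_{jk}\ge0$ and $\sum_km_{jk}=1$. The difference quotients of the $\varphi_k$ over any interval are nonnegative and sum to $1$. Thus, for all $y,z\in X_N$, there is $M\in\mathcal M$ with $S_N(y)-S_N(z)=M(y-z)$.

Fix $M\in\mathcal M$. For $(t,s)\in\Delta_i\times\Delta_j$, put
\[
\hat K(t,s)=w_j(s_i),\qquad K(t,s)=\sum_km_{jk}E_k(t,s).
\]
By \eqref{eq:jackson}, $|\hat K-K|\le C\omega(1/N)$ and $\|w_j\|\le L+C\omega(1/N)$. If $C_*$ is large enough, we obtain $\|w_j\|\le L+1$, and $|D(\hat K)|\ge c/2$ by (F1).

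For $v\in X_N$, let $\hat v$ be the step function equal to $v(s_j)$ on $\Delta_j$. Then $\hat v-\hat K\hat v$ equals $(v-Mv)(s_i)$ on $\Delta_i$. By (F2), there is $C'$, depending only on $L$, such that
\[
\max_j|v(s_j)|\le(C'/c)\|v-Mv\| .
\]
Since $\|v\|\le\|v-Mv\|+2(L+1)\max_j|v(s_j)|$, we can choose $C_*$ so that
\begin{equation}\label{eq:stable}
\|v\|\le\kappa\|v-Mv\|\qquad(v\in X_N,\ M\in\mathcal M).
\end{equation}
It follows that $\|y-z\|\le\kappa\|(I-S_N)(y)-(I-S_N)(z)\|$. Hence $I-S_N$ is injective and has closed range. Its range is open by invariance of domain, so it is all of $X_N$.
\end{proof}

We can now answer Question~\ref{q1} and the first part of Question~\ref{q3}. Only the bounds on the size need more than continuity. For them we assume that, on $[-R,R]\times J^2$,
\begin{equation}\label{eq:holder}
|G(\xi,t,s)-G(\xi',t',s')|\le L_0\big(|\xi-\xi'|+|t-t'|^\beta+|s-s'|^\beta\big)
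\end{equation}
for some $L_0\ge1$ and $0<\beta\le1$.

\begin{theorem}\label{thm:main}
Let $G$ be continuous. For every $\delta>0$ and all large $N$, some network $T_\theta$ with one hidden layer is a $\delta$-approximation of $T$. If $T$ has a nonzero degree, the following conditions are equivalent.
\begin{itemize}
\item[(i)] $T$ is coherent.
\item[(ii)] For every $\delta>0$ there are $N_0$ and $\kappa$ such that, for all $N\ge N_0$, some network $T_\theta$ on $X_N$ with one hidden layer is a $\delta$-approximation of $T$ and is well posed with constant $\kappa$.
\item[(iii)] For every $\delta>0$ and infinitely many $N$, there is a $\delta$-approximation $S$, not necessarily a network, such that $I-S$ is injective on $X_N\cap B$.
\end{itemize}
For a Volterra operator all three conditions hold, with no assumption on the degree.

Suppose that $T$ is of Volterra type, or is coherent with a nonzero degree, and that \eqref{eq:holder} holds. Then there are $C,P>0$, depending only on $G$, $\beta$ and $R$, such that for $\delta\le1$ one can take $N_0,\kappa\le C\delta^{-P}$ in {\rm(ii)}, with width at most $CN^3/\delta$.
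\end{theorem}

\begin{proof}
\emph{The construction.} Let $T$ be of Fredholm type, and let $K_0$ be a continuous kernel, to be specified below. Let $A_k$ be the secant over $[\xi_{k-1},\xi_k]$ for $1\le k\le l$, and put $E=G(-R,\cdot,\cdot)$. Then $G_l=E+\sum_{k=1}^l\varphi_kA_k$ is the piecewise linear interpolant of $G$ in $\xi$. Choose $l$ and $\lambda\in(0,1/2]$ such that
\[
|G_l-G|\le\delta/8\ \text{ on }[-R,R]\times J^2,\qquad\lambda\,(2R\sup|K_0|+2\|G\|)\le\delta/8 .
\]
Put $A_0=A_{l+1}=K_0$ and
\[
E_k=\lambda K_0+(1-\lambda)A_k\qquad(0\le k\le l+1).
\]
For $|\xi|\le R$ we then have
\begin{equation}\label{eq:gamma}
\Gamma=(1-\lambda)G_l+\lambda\big(E+(\xi+R)K_0\big),
\end{equation}
so that $|\Gamma-G|\le\delta/4$. By Lemma~\ref{lem:network}(a), $T_\theta=S_N$ is a $\delta$-approximation for all large $N$. Taking $K_0=0$ proves the first assertion in the Fredholm case.

\emph{The Volterra case.} Put $G^\rho=G\cdot\min\{1,(t-s)_+/\rho\}$, where $\rho=\delta/(2\|G\|+1)$. The Fredholm operator with kernel $G^\rho$ differs from $T$ by at most $\delta/2$ on $\bar B$. Apply the construction to $G^\rho$, with accuracy $\delta/2$ and $K_0=0$. The functions $E$ and $E_k$ vanish for $s\ge t$. In particular they vanish at $t=-1$, so $S_N$ takes values in $Y_N$.

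If a kernel $K$ vanishes for $s\ge t$, then $[K(s_i,s_k)]$ is strictly triangular once the points are put in increasing order. Hence $D(K)=1$. Lemma~\ref{lem:network}(b) applies with $c=1$. This proves (ii), and the first assertion, for Volterra operators.

\emph{{\rm(i)} implies {\rm(ii)} in the Fredholm case.} Let $\sigma$ be the common sign of the nonzero degrees. By Lemma~\ref{lem:mixture}, $\sigma D(K)\ge0$ for every mixture $K$, and there is a mixture $K_0$ with Lipschitz weights such that $d=\sigma D(K_0)>0$. We use this $K_0$, which does not depend on $\delta$, in the construction.

Let $L\ge1$ be a common bound, and $\omega$ a common modulus of continuity, for $A_0,\dots,A_{l+1}$. They also serve for the $E_k$. For any weights $m_k$ we have
\[
\sum_km_kE_k=\lambda K_0+(1-\lambda)K_1,\qquad K_1=\sum_km_kA_k .
\]
The kernel $K_1$ is bounded by $L$ and has modulus $\omega$ in $t$, because the weights depend only on $s$. Every kernel $(1-m(s))K_0+m(s)K_1$ is a mixture. Lemma~\ref{lem:positive} therefore gives $\sigma D(\sum_km_kE_k)\ge c>0$, with $c$ independent of the weights. Now (ii) follows from Lemma~\ref{lem:network}(b).

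\emph{The other implications.} Clearly (ii) implies (iii). Assume (iii), and consider two degrees $\deg(F,\Omega_i,f_i)$, $i=1,2$. Choose $\gamma>0$ such that $\|F(y)-f_i\|\ge\gamma$ on $\partial\Omega_i$ for both $i$. Take $S$ as in (iii), with $\delta=\gamma/4$ and $N\ge N_\gamma$ so large that $\|\Pi_Nf_i-f_i\|\le\gamma/4$. By Lemma~\ref{lem:transfer}, both numbers are degrees of $I-S$ on open subsets of $X_N\cap B$. By (D1) they do not have opposite signs. This proves (i), for either type of operator.

\emph{The size.} Assume \eqref{eq:holder}. Every mixture is bounded by $L_0$, so we can take $L=L_0$ for all $\delta$. We can choose $l$, $1/\lambda$ and $1/\rho$ at most $C/\delta$, which gives the bound on the width. The fixed kernel $K_0$ is $\beta$-H\"older. From the definition of the secants and from \eqref{eq:gamma}, we can take $\omega(r)=C\delta^{-1}r^\beta$, and $\omega_\Gamma(r)\le C\delta^{-1}r^\beta$ for $r\leq1$. In the Fredholm case Lemma~\ref{lem:positive} gives $c\ge C^{-1}\delta^{2p_0}$, and in the Volterra case $c=1$. The two requirements on $N$ in Lemma~\ref{lem:network} are met once $\delta^{-1}N^{-\beta}\le C^{-1}\min\{\delta,c\}$. Since $\kappa=C_*/c$, both $N_0$ and $\kappa$ are bounded by $C\delta^{-P}$.
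\end{proof}

\begin{remark}
The exponent $P$ depends on the kernel, and we do not claim that it is optimal. For stable equations the construction does give the optimal number of modes. Suppose that $T$ is of Fredholm type, that \eqref{eq:holder} holds, and that $\|y-z\|\le\kappa_0\|F(y)-F(z)\|$ on $B$. Apply this inequality to $z_n+v$ and $z_n$ in the proof of Lemma~\ref{lem:mixture}(a), let $n\to\infty$, and differentiate at zero. This gives $\|v\|\le\kappa_0\|v-Kv\|$ on $X$ for every mixture $K$.

For a bounded Borel function $v$, applying the last inequality to $Kv\in X$ gives $\|v\|\le(1+2L_0\kappa_0)\|v-Kv\|$. This estimate passes to $\hat K$, with twice the constant, once $\omega(1/N)$ is below a fixed threshold. It then replaces (F2) in the proof of Lemma~\ref{lem:network}(b). Moreover, $\omega_\Gamma(r)\le Cr^\beta$ for $r\leq1$, by \eqref{eq:gamma}. We obtain $N_0=O(\delta^{-1/\beta})$ and $\kappa=O(1)$. The order of $N_0$ cannot be improved: for $G=|t|^\beta$, the distance from $T(0)$ to $X_N$ has order $N^{-\beta}$, by Bernstein's theorem.
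\end{remark}

We turn to Question~\ref{q2}. Let $\mathcal F\subset X$ be compact and nonempty. We assume that, for each $f\in\mathcal F$, Equation~\eqref{eq:IE} has exactly one solution $u_f$ in $\bar B$, and that $u_f$ lies in $B$ and has nonzero index. Together with the continuity of $G$, these are the only hypotheses that we retain from \cite[Theorem 3.10]{Zap}. We take uniqueness and index in $C(J)$, whereas \cite{Zap} works in a H\"older space and measures the final error in the uniform norm.

\begin{theorem}\label{thm:solutions}
Under these hypotheses, for every $\epsilon>0$ there is $\delta\in(0,\epsilon]$ such that the following statements hold for all large $N$.
\begin{itemize}
\item[(a)] There is a $\delta$-approximation $T_\theta$ with one hidden layer that has the following property. If $f\in\mathcal F$ and $\tilde f\in X_N$ satisfy $\|\tilde f-f\|\le\delta$, then Equation~\eqref{eq:NIE} has a solution in $B$, and every solution $\tilde u\in\bar B$ satisfies $\|\tilde u-u_f\|<\epsilon$. The choice $\tilde f=\Pi_Nf$ is admissible for all $f\in\mathcal F$.
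\item[(b)] If $T$ is coherent, the network in {\rm(a)} can be chosen well posed, with a constant independent of $N$.
\item[(c)] Suppose that $\mathcal F=\{f\}$ and that $u_f$ has index $\pm1$, as it does when $T'(u_f)$ exists and does not have the eigenvalue $1$. Whether or not $T$ is coherent, some network $T_\theta$, possibly with several hidden layers, is an $\epsilon$-approximation with the following property. For every $\tilde f$ in a neighborhood of $\Pi_Nf$ in $X_N$, Equation~\eqref{eq:NIE} has exactly one solution $\tilde u\in\bar B$, and $\|\tilde u-u_f\|<\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Define
\[
\mu(r)=\sup\{\|y-u_f\|:\ f\in\mathcal F,\ y\in\bar B,\ \|F(y)-f\|\le r\}.
\]
Suppose that $f_n\in\mathcal F$, $y_n\in\bar B$ and $F(y_n)-f_n\to0$. Along a subsequence, $f_n$ converges to some $f\in\mathcal F$, and both $T(y_n)$ and $T(u_{f_n})$ converge. Then $y_n$ and $u_{f_n}$ converge to solutions in $\bar B$ with forcing term $f$, so both converge to $u_f$. This shows that $\mu(r)\to0$ as $r\to0$. Since $u_f\in B$, it also shows that there is $\gamma>0$ with $\|F(y)-f\|\ge\gamma$ for all $y\in\partial B$ and $f\in\mathcal F$.

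Choose $\delta\le\min\{\epsilon,\gamma/4\}$ with $\mu(2\delta)<\epsilon$, and let $T_\theta$ be a $\delta$-approximation given by Theorem~\ref{thm:main}. If $T$ is coherent, we take it well posed, which is possible because the index of $u_f$ is a nonzero degree. By Lemma~\ref{lem:transfer}, for large $N$ the degree of $I-T_\theta$ on $X_N\cap B$ at $\tilde f$ equals the index of $u_f$. Hence a solution exists. Every solution $\tilde u\in\bar B$ satisfies
\[
\|F(\tilde u)-f\|\le\|T_\theta(\tilde u)-T(\tilde u)\|+\|\tilde f-f\|\le2\delta,
\]
so $\|\tilde u-u_f\|\le\mu(2\delta)<\epsilon$. Finally, $\Pi_Nf\to f$ uniformly on $\mathcal F$. This proves (a) and (b).

In (c), the Volterra case follows from (b), so let $T$ be of Fredholm type. Choose $0<r<\epsilon/2$ such that the closed ball of radius $2r$ about $u_f$ lies in $B$, and such that $\|F(y)-f\|\le\epsilon/8$ on this ball. Apply (a) with $\min\{r/2,\epsilon/16\}$ in place of $\epsilon$. We obtain a network $S$ and a zero $u_*$ of $\Psi=I-S-\Pi_Nf$ with $\|u_*-u_f\|<r/2$. Let $U\subset X_N$ be the open ball of radius $r$ about $u_*$. All zeros of $\Psi$ in $\bar B$ lie in $U$, the degree of $\Psi$ on $U$ is $\pm1$, and $\|\Psi\|\le\epsilon/4$ on $\bar U$.

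By Hopf's theorem, maps of a sphere to itself with the same degree are homotopic. Thus $\Psi|_{\partial U}$ is homotopic in $X_N\setminus\{0\}$ to a map $y\mapsto A(y-u_*)$, with $A$ linear and invertible. Redefine $\Psi$ on $U$ by using this homotopy on an outer annulus and the affine map inside it. On $U$, compose the result with the radial retraction onto the ball of radius $\epsilon/4$. The new map $\Psi_1$ is continuous and lies within $\epsilon/2$ of $\Psi$. It equals $A(y-u_*)$ near $u_*$ and has no other zero in $\bar B$.

Multiply $I-\Pi_Nf-\Psi_1$ by a compactly supported continuous cutoff equal to $1$ near $X_N\cap\bar B$, and interpolate linearly on a fine triangulation of $X_N$. The result $T_\theta$ is continuous and piecewise affine with finitely many pieces. Every such map is a ReLU network \cite[Theorem 2.1]{ABMM}. If the triangulation is fine enough, $T_\theta$ is an $\epsilon$-approximation. Moreover, $I-T_\theta-\Pi_Nf$ equals $A(y-u_*)$ on a small ball about $u_*$, and is bounded away from zero on the rest of $X_N\cap\bar B$. Every sufficiently small value is therefore attained exactly once in $\bar B$, at a point of $U$. This point is within $2r<\epsilon$ of $u_f$.
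\end{proof}

For equations that define a solution operator, no further hypothesis remains.

\begin{corollary}\label{cor:unique}
Let $G$ be continuous, and suppose that Equation~\eqref{eq:IE} has exactly one solution $u_f\in X$ for each $f\in X$. Let $\mathcal F\subset X$ be compact, and let $R,\epsilon>0$. For all large $N$ there is a well posed $\epsilon$-approximation $T_\theta$ with one hidden layer such that
\[
\sup_{f\in\mathcal F}\big\|(I-T_\theta)^{-1}(\Pi_Nf)-u_f\big\|\le\epsilon .
\]
\end{corollary}

\begin{proof}
By invariance of domain, $F^{-1}$ is continuous. After increasing $R$, we may therefore assume that $F^{-1}(\mathcal F)\subset B$. By (D1), every solution has index $\pm1$ and $T$ is coherent. We apply Theorem~\ref{thm:solutions}(a) and (b).
\end{proof}

\section{Algorithm}\label{sec:algorithm}

It remains to answer the second part of Question~\ref{q3}. The solver in \cite{Zap} is the fixed point iteration, whose convergence is guaranteed for contractions. Our networks approximate $T$, so in general they are not contractions. We use Newton's method on a smoothed equation and gradually remove the smoothing. This strategy comes from the theory of complementarity problems \cite{CM,BX}. Here estimate \eqref{eq:stable} makes it globally convergent.

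Let $T_\theta=S_N$ be a well posed network constructed in the proof of Theorem~\ref{thm:main}. Let $L,\kappa\geq1$ be as in Lemma~\ref{lem:network}, and put
\[
L'=2(L+1),\qquad\eta=\frac1{L'\kappa^2},\qquad q=\frac{\eta}{3L'} .
\]
For $\tau\ge0$, we average over translations by constant functions:
\[
F_\tau(y)=y-\frac12\int_{-1}^1T_\theta(y+\tau x)\,dx .
\]
This amounts to replacing each ReLU by its average over a window of length $2\tau$, which is an explicit piecewise quadratic function.

\begin{algorithm}[ht]
\caption{Solver for the spectral neural equation.}\label{alg:solver}
\begin{algorithmic}[1]
\Require $\tilde f\in X_N$ and any initial guess $y_0\in X_N$
\State $\tau_0=\big(\|F_0(y_0)-\tilde f\|+4RL'\big)/\eta$
\For{$i=0,1,2,\dots$}
\State $y_{i+1}=y_i-F_{\tau_i}'(y_i)^{-1}\big(F_{\tau_i}(y_i)-\tilde f\big)$
\State $\tau_{i+1}=(1-q)\tau_i$
\EndFor
\end{algorithmic}
\end{algorithm}

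\begin{theorem}\label{thm:solver}
Algorithm~\ref{alg:solver} is well defined. If $\tilde u$ is the solution of Equation~\eqref{eq:NIE}, then
\[
\|y_i-\tilde u\|\le\kappa L'\tau_0(1-q)^i\qquad(i\ge0).
\]
The rate $q$ does not depend on $N$. Under \eqref{eq:holder}, $1/q$ is bounded by a polynomial in $1/\delta$.
\end{theorem}

\begin{proof}
By \eqref{eq:network}, $T_\theta(y)=\sum_j\psi_j(y(s_j))$, where each $\psi_j:\mathbb R\to X_N$ has Lipschitz constant at most $h(L+1)$. These bounds sum to $L'$. For $\tau>0$,
\[
F_\tau'(y)v=v-\sum_j\frac{\psi_j(y(s_j)+\tau)-\psi_j(y(s_j)-\tau)}{2\tau}\,v(s_j).
\]
The sum defines an operator in $\mathcal M$, so $\|F_\tau'(y)^{-1}\|\le\kappa$ by \eqref{eq:stable}. The same formula shows that $F_\tau'$ is Lipschitz with constant $L'/\tau$. We also have
\begin{equation}\label{eq:smoothing}
\|F_\tau(y)-F_{\tau'}(y)\|\le\tfrac12L'|\tau-\tau'|,\qquad\|F_\tau(y)-F_0(y)\|\le4RL' .
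\end{equation}
The first inequality follows from the definition of $F_\tau$. For the second, $E_{l+1}=E_0$ gives
\[
\Gamma=E+(\xi+R)E_0+\sum_{k=1}^l\varphi_k(\xi)(E_k-E_0).
\]
Averaging preserves the affine part. In the remaining sum, $0\le\varphi_k\le2R/l$ and $\|\Pi_N[(E_k-E_0)(\cdot,s_j)]\|\le L'$, which gives the bound.

We show by induction that $\|F_{\tau_i}(y_i)-\tilde f\|\le\eta\tau_i$. This holds for $i=0$ by \eqref{eq:smoothing}. If it holds for $i$, the Newton step has norm at most $\kappa\eta\tau_i$, and Taylor's formula gives
\[
\|F_{\tau_i}(y_{i+1})-\tilde f\|\le\frac{L'}{2\tau_i}(\kappa\eta\tau_i)^2=\frac{\eta\tau_i}2 .
\]
Replacing $\tau_i$ by $\tau_{i+1}$ adds at most $L'q\tau_i/2=\eta\tau_i/6$. Since $q\le1/3$, the new residual is at most $2\eta\tau_i/3\le\eta\tau_{i+1}$.

Finally, $\|F_0(y_i)-\tilde f\|\le(\eta+L'/2)\tau_i\le L'\tau_i$, and $F_0^{-1}$ is $\kappa$-Lipschitz. The assertions on $q$ follow from Theorem~\ref{thm:main}, where $L=L_0$ under \eqref{eq:holder}.
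\end{proof}

\section{Examples}\label{sec:examples}

The first example shows why we modify the kernel before discretizing. The second shows that the characterization depends on the unknown being scalar.

\subsection{Loss of uniqueness under projection}

Let $\phi(t)=e^t/(e-e^{-1})$, so that $\int_J\phi=1$, and consider the Fredholm kernel $G(\xi,t,s)=\phi(t)\tanh\xi$. The solutions of Equation~\eqref{eq:IE} are the functions $f+c\phi$ such that
\[
c-\int_J\tanh(f+c\phi)\,ds=0 .
\]
Since $|\tanh x-\tanh x'|<|x-x'|$ for $x\neq x'$, the left-hand side increases strictly from $-\infty$ to $\infty$. The equation thus has exactly one solution for every $f$, and Corollary~\ref{cor:unique} applies.

For $f=0$, the solutions of the projected equation $y=P_NT(y)$ are the functions $cP_N\phi$, where $c$ is a zero of
\[
g_N(c)=c-\int_J\tanh(cP_N\phi)\,ds .
\]
All Chebyshev coefficients $a_k$ of $\phi$ are positive, because every monomial is a nonnegative combination of Chebyshev polynomials. The integral of $C_k$ is zero for odd $k$ and $2/(1-k^2)$ for even $k$. Hence
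\[
g_N'(0)=\int_J(\phi-P_N\phi)\,ds=\sum_{k>N,\ k\text{ even}}\frac{2a_k}{1-k^2}<0 .
\]
Since $g_N$ is odd and positive for $c>2$, the projected equation has at least three solutions for every $N$.

For each fixed $c>0$ we have $g_N(c)>0$ when $N$ is large. The three sign changes then occur inside any prescribed ball $B$, on disjoint intervals of degrees $1,-1,1$. These degrees persist under small perturbations. Every network that approximates $P_NT$ closely enough therefore also has at least three fixed points.

\subsection{A system of equations}

Identify $\mathbb R^2$ with $\mathbb C$, let $R>1$, and consider
\[
T(y)=\frac12\int_J\big(y(s)-y(s)^2\big)\,ds
\]
on $C(J,\mathbb C)$. Each $I-T'(y)$ is complex linear, so it has index $1$ whenever it is invertible. By (D2), all degrees are nonnegative. For $f=1$ the solutions are the constants $1$ and $-1$, and both are nondegenerate. Thus $\deg(F,B,1)=2$. Lemma~\ref{lem:transfer} and (D1) hold for systems with the same proofs, and they exclude condition (iii) of Theorem~\ref{thm:main}. For systems, coherence is therefore necessary but not sufficient.

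\section{Conclusions}

For scalar integral equations with a solution of nonzero index, a change of sign of the degree is the only obstruction to approximation by uniquely solvable spectral neural equations. In particular, restricting the model to well posed networks loses no uniquely solvable equation, even if the equation is degenerate or its kernel is not differentiable.

Our theorems establish the existence of suitable weights, and they do not address whether training finds them. Two further questions remain open here. One is whether the exponent $P$ in Theorem~\ref{thm:main} can be chosen independently of the kernel. The other is whether Corollary~\ref{cor:unique} extends to systems of Fredholm equations.

\end{document}
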